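# What Is the "Capacity" of Noisy Matrix Completion? Exact Thresholds for Gaussian Factors of Growing Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, to within a factor $1+o(1)$, how many random entries are needed to estimate an $m\times m$ matrix of rank $r$ to a fixed relative mean-square distortion $D$. The matrix is a product of two Gaussian factors, the noise is Gaussian with fixed variance $\sigma^2>0$, and $r\to\infty$, either as $o(m)$ or in proportion to $m$. Above the threshold, recovery succeeds with high probability. Below it, every estimator fails with high probability.**

**For $r=o(m)$ the threshold is $rm(1+\sqrt{1-D})(1+\sigma^2/D)$. For proportional rank it is explicit in terms of a quartic equation, and polynomial-time estimators come arbitrarily close to the optimal expected distortion. At proportional rank and without noise, they reach any fixed accuracy from $(1+\eta)\,r(2m-r)$ entries, for every $\eta>0$.**

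## I. Introduction

Mitliagkas and Vishwanath [1] asked whether recovery problems have a capacity in Shannon's sense: a critical sample size at which the probability of error falls from one to zero. For noisy matrix completion at fixed distortion they identified the order $rm$. They also pointed out that an order of growth is less than a capacity, which is a single number. Here we find that number for Gaussian factors of growing rank.

Existing guarantees for matrix completion are sharp up to constant or logarithmic factors [2], [3], [4]. This includes the recent order-optimal results on exact recovery [5], [6]. At bounded rank, thresholds for spectral detection are known [7].

Exact Bayes errors are known when *every* entry is observed, for bounded or slowly growing rank [8], [9] and for rotationally invariant matrices of proportional rank [10], [11], [12], [13]. They are also known for sensing with dense, Gaussian-like measurements [14], where near-optimal algorithms have been proposed [15]. Measurements of single entries fall outside these results. For them, Kabashima et al. [16] made a non-rigorous prediction, whose underlying approximation was later found to fail at proportional rank [17]. To our knowledge, no exact formula has been proved in either regime considered here.

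With $n$ denoting the number of samples, we prove the following for the Gaussian model of Section II.

- If $r\to\infty$ and $r=o(m)$, distortion $D$ has a threshold at $n=rm(1+\sqrt{1-D})(1+\sigma^2/D)$, with a strong converse. This confirms the small-rank limit of the prediction in [16].
- If $r/m\to\kappa\in(0,1]$, the threshold is $n=m^2\gamma\,[D+\sigma^2(1-\gamma D)]$. Here $\gamma$ is the signal-to-noise ratio at which the *fully observed* matrix can be denoised to distortion $D$.
- At proportional rank, polynomials of bounded degree come within any fixed $\delta>0$ of the optimal expected distortion. Without noise, they reach any fixed accuracy once $n$ exceeds the number of degrees of freedom by any fixed factor larger than one.

The estimators follow the pattern of orthogonal message passing [18], [19]. We write them as sums over self-avoiding diagrams, in the spirit of [20], [21], and compute their errors exactly. An area argument of the kind used in [22], [23] then shows that these errors cannot be improved. There are two main new steps. One is a diagram calculus that handles alternating entrywise and spectral operations at every growing rank. The other is a monotonicity property showing that the iteration never stalls early.

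Section II gives the model and a criterion for a strong converse. Sections III and IV treat the two classes of ranks, and Section V concludes. Proofs are in the Appendix.

### A. Notation

$M^t$ is the transpose of $M$, and $\|M\|_F$ and $\|M\|_{op}$ are its Frobenius and operator norms. For an odd polynomial $\varphi$, the matrix $\varphi(M)$ is obtained by applying $\varphi$ to the singular values. $I(\cdot\,;\cdot)$ is mutual information in nats, and mmse is minimum mean-square error. Limits are taken as $m\to\infty$ unless stated otherwise.

## II. Strong Thresholds: Background

Let $U,V$ be independent $m\times r$ matrices with independent standard Gaussian entries, where $r\le m$ and $r\to\infty$. The source is
$$S=UV^t/\sqrt r,$$
so its entries have unit variance. Each position is sampled independently with probability $n/m^2$, and $\Omega_{ij}$ is the indicator of this event. The estimator sees $\Omega$ and, at the sampled positions,
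$$Y_{ij}=S_{ij}+\sigma W_{ij}.$$
Here $W$ has independent standard Gaussian entries and $\sigma>0$ is fixed. The distortion of an estimate $\hat S$ is $L=\|S-\hat S\|_F^2/m^2$.

We call $n^*$ a *strong threshold* for distortion $D$ if, for every $\eta>0$:

- when $n\ge(1+\eta)n^*$, some estimator has $\Pr[L>D]\to0$;
- when $n\le(1-\eta)n^*$, every estimator has $\Pr[L>D]\to1$.

Samples can be discarded and their number concentrates. The threshold is therefore the same if exactly $n$ distinct positions are drawn.

Put $N=rm$ if $r=o(m)$, and $N=m^2$ if $r/m\to\kappa>0$. Write $n=\alpha N$ and $s=1/\sigma^2$. We will also let the estimator see every entry through an independent Gaussian channel with signal-to-noise ratio $b'=bN/m^2$, where $b\ge0$. A sufficient statistic is then
$$\tilde Y_{ij}=\sqrt{\lambda_{ij}}\,S_{ij}+W_{ij},\qquad \lambda_{ij}=b'+s\,\Omega_{ij}.$$
The original problem is $b=0$. Define
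$$J_m(\alpha,b)=\frac2N\,I(S;\tilde Y\mid\Omega).$$

Suppose $S_{11}$ can be estimated with mean-square error $e$ without using the data at position $(1,1)$. Then
$$\partial_bJ_m=\operatorname{mmse}(S_{11}),\qquad \partial_\alpha J_m\le\log\Big(1+\frac{se}{1+b'e}\Big).\tag{1}$$
The identity is the I-MMSE relation [24]. For the inequality, $\partial_\alpha J_m$ is twice the information gained by sampling position $(1,1)$. Before that sample is taken, $S_{11}$ can be estimated with error $e/(1+b'e)$. The bound follows because Gaussians maximize entropy at a given variance. Both statements remain true when side information on $U,V$ is added.

As in channel coding [25], a strong converse follows from concentration of the information density.

*Lemma 1:* Fix $\alpha$. Suppose that $J_m(\alpha,b)\to\Psi(\alpha,b)$ for every $b\ge0$, and that $\Psi(\alpha,\cdot)$ has right derivative $D(\alpha)$ at $0$. Then $\Pr[L\le D]\to0$ for every $D<D(\alpha)$ and every estimator. If also $\limsup\operatorname{mmse}(S_{11})\le D(\alpha)$ at $b=0$, then the distortion of the posterior mean converges to $D(\alpha)$ in $L^1$.

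## III. Class 1: Sublinear Rank

### A. Problem Setting

Here $r\to\infty$ and $r/m\to0$, each arbitrarily slowly. A row contains about $\alpha r$ samples, a vanishing fraction of its entries.

### B. Analysis

We first explain the answer informally. Suppose the entries of both factors are known with error $1-q$. The entries of $S$ are then known with error $1-q^2$, so each sample has effective noise $\sigma^2+1-q^2$. Re-estimating one factor from the other gives signal-to-noise ratio $\alpha q/(\sigma^2+1-q^2)$. At a fixed point this equals $q/(1-q)$, which for $q>0$ means
$$\alpha=1+q+\frac{\sigma^2}{1-q}.\tag{2}$$

*Theorem 1:* Let $r\to\infty$, $r=o(m)$ and $\sigma>0$. Every $D\in(0,1)$ has the strong threshold
$$n^*=rm\,\big(1+\sqrt{1-D}\big)\Big(1+\frac{\sigma^2}{D}\Big).$$
At $n=\alpha rm$, the distortion of the posterior mean converges in $L^1$. The limit is $1$ if $\alpha\le1+\sigma^2$. Otherwise it is $1-q^2$, where $q\in(0,1)$ solves (2).

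Thus nontrivial estimation begins at $(1+\sigma^2)rm$ samples. For small noise this is about half the number of degrees of freedom.

The theorem also shows that comparing a rate with a channel capacity, as in [1], does not give the right constant. That comparison yields a bound of order $rm/\log(1+1/\sigma^2)$ at fixed $D$. Its coefficient vanishes as $\sigma\to0$, whereas $n^*\ge rm$.

## IV. Class 2: Proportional Rank

### A. Problem Setting

Now $r/m\to\kappa\in(0,1]$, and a fraction $\alpha$ of the entries is sampled. The answer is expressed through the denoising problem, in which all of $G=\sqrt\gamma S+W$ is observed.

We use one standard fact from free probability [26]. The symmetrized singular value distribution of $G/\sqrt m$ converges, with all moments, to a compactly supported law $\mu_\gamma$. Its Stieltjes transform $g(z)=\int(z-x)^{-1}d\mu_\gamma(x)$ satisfies
$$z=\frac1g+g+\frac{\gamma g}{1-\gamma g^2/\kappa}.\tag{3}$$
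Let $\rho_\gamma$ be the density of $\mu_\gamma$, and define
$$d(\gamma)=\frac1\gamma\Big(1-\frac{4\pi^2}{3}\int\rho_\gamma(x)^3\,dx\Big),\qquad d(0)=1.$$

### B. Analysis

*Lemma 2:*

(a) For $\gamma>0$, $\operatorname{mmse}(S_{11}\mid G)\to d(\gamma)$. Estimators $\sqrt m\,\varphi(G/\sqrt m)$, with $\varphi$ a fixed odd polynomial, have limiting errors arbitrarily close to $d(\gamma)$.

(b) $d(\gamma)\ge1/(1+\gamma+\gamma/\kappa)$, and $1/d(\gamma)-\gamma$ is nondecreasing.

(c) $\gamma d(\gamma)$ is nondecreasing and at most $2\kappa-\kappa^2$.

Part (a) is essentially known [10]–[13], and we include a short proof. Part (c) is what prevents the iteration from stalling. Parts (b) and (c) imply that $d$ is continuous and strictly decreasing.

*Theorem 2:* Let $r/m\to\kappa\in(0,1]$ and $\sigma>0$. Every $D\in(d(1/\sigma^2),1)$ has the strong threshold
$$n^*=m^2\gamma\,\big[D+\sigma^2(1-\gamma D)\big],\qquad\text{where } d(\gamma)=D.$$
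At $n=\alpha m^2$, the distortion of the posterior mean converges in $L^1$ to $D(\alpha)=d(\gamma)$, where $\gamma\in[0,1/\sigma^2]$ is the unique solution of
$$\alpha=\gamma d(\gamma)+\sigma^2\gamma\,(1-\gamma d(\gamma)).\tag{4}$$

This limit can be approached efficiently.

*Theorem 3:* Let $r/m\to\kappa\in(0,1]$ and $n=\alpha m^2$, with $\alpha\in(0,1]$ fixed. Fix $\sigma\ge0$ and $\delta>0$. There is an estimator, polynomial in the variables $\Omega_{ij}$ and $\Omega_{ij}Y_{ij}$ and of degree independent of $m$, such that:

(a) if $\sigma>0$, then $\limsup\mathbb EL\le D(\alpha)+\delta$;

(b) if $\sigma=0$ and $\alpha>2\kappa-\kappa^2$, then $\limsup\mathbb EL\le\delta$.

It can be evaluated in $m^{O(1)}$ arithmetic operations, with an exponent depending on $\kappa,\alpha,\sigma,\delta$. The same bounds hold if the entries of $U,V$ have any fixed law with mean zero, unit variance and finite fourth moment, and those of $W$ have any fixed law with mean zero and unit variance.

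In part (b), $(2\kappa-\kappa^2)m^2\sim r(2m-r)$ is the dimension of the set of rank-$r$ matrices. The last assertion, together with Theorem 2, shows that Gaussian factors and noise are least favorable among such laws.

## V. Conclusion

Matrix completion with Gaussian factors of growing rank and Gaussian noise has a capacity in the sense asked for in [1], and it is explicit. The argument has three steps:

- Construct estimators whose errors can be computed exactly.
- Show that the resulting bounds on the derivatives of mutual information add up to the total information, so that each is tight.
- Use concentration of the information density to obtain the strong converse.

We do not treat bounded rank, prove a converse at $\sigma=0$, or give a polynomial-time estimator attaining Theorem 1.

## VI. Appendix

### A. Proof of Lemma 1

The information density is
$$\imath_b=\log\frac{p(\tilde Y\mid S,\Omega)}{p(\tilde Y\mid\Omega)}=-\log\mathbb E_{S'}\exp\Big(-\sum_{ij}H_{ij}\Big),$$
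where $S'$ is an independent copy of $S$ and
$$H_{ij}=\tfrac12\lambda_{ij}(S_{ij}-S'_{ij})^2+\sqrt{\lambda_{ij}}\,W_{ij}(S_{ij}-S'_{ij}).$$
We bound its variance using the Gaussian Poincaré inequality in $W,U,V$ and the Efron–Stein inequality in $\Omega$.

Let $\bar S$ be the posterior mean. Conditionally on $\Omega$, the entries of $S$, of $\bar S$ and of a posterior sample have bounded fourth moments. Since $\partial\imath_b/\partial W_{ij}=\sqrt{\lambda_{ij}}(S-\bar S)_{ij}$, the noise contributes $O(N)$.

Let $v_j$ be the $j$th row of $V$. The gradient in the $i$th row of $U$ is
$$r^{-1/2}\sum_j\big[\lambda_{ij}(S-\bar S)_{ij}+\sqrt{\lambda_{ij}}\,W_{ij}\big]v_j.$$
By the Minkowski and Cauchy–Schwarz inequalities, the first part has mean square $O(\mathbb E(\sum_j\lambda_{ij})^2)=O(r^2)$. The second has mean square $m\,\mathbb E\lambda_{11}=O(r)$. So $U$, and likewise $V$, contributes $O(mr^2)$.

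By Jensen's inequality, the change in $\imath_b$ caused by switching $\Omega_{ij}$ lies between the averages of the change in $H_{ij}$ under the two posteriors. It therefore has bounded mean square, and $\Omega$ contributes $O(N)$. Altogether $\operatorname{var}\imath_b=O(N^2/m)$, and
$$2(\imath_b-\imath_0)/N\to\Psi(\alpha,b)-\Psi(\alpha,0)\quad\text{in probability}.\tag{5}$$

Realize the additional channel as $G'=\sqrt{b'}S+W'$. For any estimator $\hat S(Y,\Omega)$,
$$\imath_b-\imath_0=\log\frac{p(G'\mid S)}{p(G'\mid Y,\Omega)}=\frac{bNL}{2}+\sqrt{bNL}\,\omega+\log\frac{p(G'\mid S=\hat S)}{p(G'\mid Y,\Omega)},$$
where $\omega$ is standard Gaussian and $p(\cdot\mid S=\hat S)$ is the Gaussian density centered at $\sqrt{b'}\hat S$. The last ratio has mean one, so its logarithm is at most $\sqrt N$ with probability tending to one.

On the event $L\le D$, apart from a set of vanishing probability, we therefore have $2(\imath_b-\imath_0)/N\le bD+o(1)$. If $D<D(\alpha)$ and $b$ is small, the limit in (5) exceeds $bD$. Hence $\Pr[L\le D]\to0$.

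In particular $\mathbb E(D(\alpha)-L)_+\to0$. Together with $\limsup\mathbb EL\le D(\alpha)$, this gives convergence in $L^1$. ∎

### B. A Calculus of Strips

There are three types of indices: $m$ rows, $m$ columns and $r$ factor indices. Rows and columns are called *outer*. To each pair of indices of different types we attach a random vector:
$$(\Omega_{ij},W_{ij}),\qquad(U_{ia},Z_{ia}),\qquad(V_{ja},Z'_{ja}).$$
Here $Z,Z'$ are further independent standard Gaussian matrices. All these vectors are independent.

A *strip* is a simple graph consisting of a path and a set of noncrossing chords, which may share endpoints. Its vertices have types, adjacent vertices have different types, and every chord joins a row to a column. The two ends of the path are the *roots*, and at least one is outer. A strip is *closed* if its roots are an adjacent row and column.

Each edge carries a centered function of the corresponding random vector. These functions may depend on $m$. They must be bounded in $L^2$ on row–column edges and in $L^4$ on the other edges. The graph itself is fixed.

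Fix distinct indices for the roots of a strip $P$. To define $\operatorname{val}P$, assign indices to the other vertices, multiply the edge functions, and sum over all assignments in which the outer vertices have distinct indices. Include a weight $m^{-1/2}$ for each non-root outer vertex and $r^{-1/2}$ for each non-root factor vertex. Define $\operatorname{inj}P$ in the same way, but require the factor indices to be distinct too.

We use the following operations, extended to linear combinations of strips.

- $P^t$ is the reversal of $P$, and $P*Q$ joins the last root of $P$ to the first root of $Q$.
- $f\circ P$ adds a chord carrying $f$ between the roots, when these are a nonadjacent row and column.
- $\langle P,Q\rangle$ is zero unless $P$ and $Q$ have the same typed path and chords. In that case it is the product of $\mathbb E[ff']$ over corresponding edge functions $f,f'$. We write $\|P\|^2=\langle P,P\rangle$.

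The letters $U,V$ also denote single-edge strips, and $S$ denotes $U*V^t$.

A non-root outer vertex is *free* if it meets no row–column edge. It then has exactly two edges, carrying functions $f,f'$, and both lead to factor vertices. To *cancel* it, delete it, merge its two neighbors, and multiply by $(m/r)^{1/2}\mathbb E[ff']$. Let $\operatorname{red}P$ be the sum, over all sets of free vertices, of the result of cancelling that set.

*Lemma 3:*

(a) $\mathbb E[\operatorname{inj}P\cdot\operatorname{inj}Q]=\langle P,Q\rangle+o(1)$.

(b) If $P$ has $c$ free vertices, then $\operatorname{val}P-\operatorname{inj}\operatorname{red}P$ has $L^2$ norm $O(r^{-1/2}(m/r)^{c/2})$.

*Proof:* First consider any two simple graphs with centered edge functions and no isolated non-root vertices. Two injective assignments contribute to the expectation only if they use the same pairs of indices. The expectation is thus $1+o(1)$ times the sum of $\prod\mathbb E[ff']$ over isomorphisms preserving types and roots. In particular, $\operatorname{inj}$ of any such graph is bounded in $L^2$.

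A strip has only one Hamiltonian path between its roots. Indeed, the vertices lying under a chord $uv$ have no outside neighbors except $u$ and $v$. A path visiting them must enter through one and leave through the other, so it cannot also use $uv$. An isomorphism of strips therefore preserves the path, which proves (a).

For (b), partition the factor vertices into classes of equal index, and merge each class. Let $j$ be the number of factor vertices minus the number of classes. Edges now have multiplicity at most two, and row–column edges remain simple. On each double edge write
$$ff'=\mathbb E[ff']+(ff'-\mathbb E[ff']),$$
and expand, deleting the edge in the constant term.

A class containing no root cannot become isolated, because the edge preceding its earliest member on the path is not doubled. A non-root outer vertex can become isolated only if it is free and its two neighbors lie in one class. Let $k$ be the number of isolated non-root vertices. Viewed as links between consecutive factor vertices, they form a forest inside the classes. Hence $k\le j$.

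Summing over the isolated vertices shows that the term is $(1+O(1/m))\,m^{k/2}r^{-j/2}$ times a quantity bounded in $L^2$. If $j>k$, this is within the stated error. If $j=k$, the classes are exactly those produced by cancelling the isolated vertices, and there are no other double edges. These terms give $\operatorname{inj}\operatorname{red}P$. ∎

*The update step.* Let $T$ be a combination of non-closed strips from a row to a column, with $\|\operatorname{red}(S-T)\|^2\to e$. Assume $\alpha+b>0$, and put
$$\ell=\mathbb E\frac{\lambda}{1+\lambda e},\qquad w=\frac{\lambda}{\ell(1+\lambda e)},\qquad\xi=\frac{wW}{\sqrt\lambda},$$
with $w/\sqrt\lambda=0$ when $\lambda=0$. Then $\mathbb Ew=1$. Define
$$X=S+\Xi,\qquad\Xi=\xi+(w-1)\circ(S-T).\tag{6}$$
All strips in $\Xi$ are closed, and
$$\|\operatorname{red}\Xi\|^2=\mathbb E\frac{w^2}{\lambda}+(e+o(1))(\mathbb Ew^2-1)=(1+o(1))\Big(\frac1\ell-e\Big).\tag{7}$$

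We can also write $X=[S+\xi+(w-1)\circ S]-(w-1)\circ T$. Factor indices are unrestricted in $\operatorname{val}$, so the bracket evaluates to the observed quantity $w\tilde Y/\sqrt\lambda$ wherever it occurs. Consequently, any combination built from observed edges by (6), concatenation and reversal has a value computable from the data. If it has no closed strip, its value at $(i,j)$ does not use the data at $(i,j)$.

### C. Proof of Theorem 1

We temporarily reveal the side information
$$\Theta=(\sqrt h\,U+Z,\ \sqrt h\,V+Z'),\qquad h>0.$$
Let $\beta(q)=b+\alpha/(\sigma^2+1-q^2)$, and define
$$x_0=h,\qquad q_k=\frac{x_k}{1+x_k},\qquad x_{k+1}=h+q_k\beta(q_k).$$
The sequence $q_k$ increases to a solution $q=q(\alpha,b,h)$ of
$$1=h\,\frac{1-q}{q}+b(1-q)+\frac{\alpha}{1+q+\sigma^2/(1-q)}.\tag{8}$$
The right side has negative derivative in $q$, so the solution is unique and smooth in the parameters. Its limit $q(\alpha,b,0)$ as $h\downarrow0$ is continuous in $(\alpha,b)$. For $b=0$, that limit is zero if $\alpha\le1+\sigma^2$, and it solves (2) otherwise.

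*Step 1: Estimators.* Let $\tau=(r/m)^{1/2}$, $A_0=U+Z/\sqrt h$ and $B_0=V+Z'/\sqrt h$. Given $A_k,B_k$, put $T_k=q_k^2A_k*B_k^t$. If $\alpha=b=0$, we stop at $k=0$. Otherwise, form $X_k=S+\Xi_k$ by (6) with $e=1-q_k^2$, and set
$$A_{k+1}=\frac{h}{x_{k+1}}A_0+\Big(1-\frac{h}{x_{k+1}}\Big)\tau X_k*B_k.$$
Define $B_{k+1}$ symmetrically, using $B_0$ and $X_k^t*A_k$.

Here $\ell\sim\tau^2\beta(q_k)$, so $\tau\xi$ and $\tau(w-1)$ are bounded in $L^2$. We take these as the edge functions in $\tau\Xi_k$. In
$$\tau X_k*B_k=\tau S*B_k+(\tau\Xi_k)*B_k,$$
the junction can be free only in the first term, which has a spare factor $\tau$. By induction, a strip with $c$ free vertices has coefficient $O(\tau^c)$. Lemma 3 therefore lets us compute all second moments from reductions, with error $o(1)$.

We claim the following, up to strips with vanishing coefficients:

1. $\operatorname{red}A_k$ is the single edge $U+\sqrt h\,Z/x_k$, plus a combination of concatenations of one or more closed strips followed by a single edge.
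2. $\|\operatorname{red}A_k\|^2\to1+1/x_k=1/q_k$.

The corresponding claims are made for $B_k$. They are clear for $k=0$. Assume them for $k$.

In $\operatorname{red}A_k*\operatorname{red}B_k^t$, the junction is the only cut vertex of factor type. Inner products therefore factor at it, and
$$\|\operatorname{red}(S-T_k)\|^2\to1-2q_k^2+q_k^4q_k^{-2}=1-q_k^2.$$
By (7), $\|\operatorname{red}\tau\Xi_k\|^2\to1/\beta(q_k)$.

In $\operatorname{red}(\tau S*B_k)$, only terms in which the junction is cancelled survive. This selects the single edge of $\operatorname{red}B_k$ and yields $U$. The other term is $\operatorname{red}(\tau\Xi_k)*\operatorname{red}B_k$. Its junction is its first cut vertex, so its squared norm tends to $1/(q_k\beta(q_k))$. Claim 1 follows, and so does claim 2, because
$$\|\operatorname{red}A_{k+1}-U\|^2\to\frac{h+q_k\beta(q_k)}{x_{k+1}^2}=\frac1{x_{k+1}}.$$

Thus $q_k\operatorname{val}A_k$ and $q_k\operatorname{val}B_k$ estimate the factor entries with limiting error $1-q_k$. Also $\operatorname{val}T_k$ estimates each entry of $S$ with limiting error $1-q_k^2$, without using the data at that position.

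*Step 2: Mutual information.* Let $J_m(\alpha,b,h)=\frac2NI(U,V;\tilde Y,\Theta\mid\Omega)$. With $q$ given by (8), define
$$\Psi(\alpha,b,h)=-2\log(1-q)-2q+2h(1-q)+\alpha\log\big(1+s(1-q^2)\big)+b(1-q^2).$$
Equation (8) makes this expression stationary in $q$. Hence
$$\partial_\alpha\Psi=\log\big(1+s(1-q^2)\big),\qquad\partial_b\Psi=1-q^2,\qquad\partial_h\Psi=2(1-q).$$
The derivatives of $J_m$ are uniformly bounded. By Step 1, (1) and the I-MMSE relation in $h$, their upper limits are at most the corresponding derivatives of $\Psi$. By Fatou's lemma, the same holds for increments in each parameter.

Now $J_m(0,0,h)=2\log(1+h)=\Psi(0,0,h)$. Integrating in $\alpha$ and $b$ gives $\limsup J_m\le\Psi$. In the other direction, for $H>h$ we have $J_m(\alpha,b,H)\ge\Psi(0,0,H)$. Integrating in $h$ gives
$$\liminf J_m(\alpha,b,h)\ge\Psi(\alpha,b,h)-\big[\Psi(\alpha,b,H)-\Psi(0,0,H)\big].$$
The bracket is at most $2(\alpha s+b)/(1+H)$, since $q\ge H/(1+H)$ there. Letting $H\to\infty$ shows that $J_m\to\Psi$.

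Removing $\Theta$ changes $J_m$ by at most $2\log(1+h)$. Thus $J_m(\alpha,b)$ converges to $\lim_{h\downarrow0}\Psi(\alpha,b,h)$. The right derivative of this limit at $b=0$ is
$$D(\alpha)=1-q(\alpha,0,0)^2.$$

*Step 3: Estimation without side information.* Let $b=0$ and $0<\eta<\alpha$. Let $\mathcal Y$ denote the data at positions other than $(1,1)$. The quantity $I(\Theta;Y\mid\Omega)$ lies in $[0,Nh]$, and its derivative in $\alpha$ is $N\,I(\Theta;Y_{11}\mid\mathcal Y)$. So at some sampling rate in $[\alpha-\eta,\alpha]$,
$$I(\Theta;Y_{11}\mid\mathcal Y)\le h/\eta.$$

At that rate, put $R=\mathbb E[S_{11}\mid\mathcal Y,\Theta]-\mathbb E[S_{11}\mid\mathcal Y]$. The mean of $RY_{11}$ is $\mathbb ER^2$. Its mean is zero under the law that makes $\Theta$ and $Y_{11}$ conditionally independent given $\mathcal Y$. Its second moment is bounded under both laws. Their squared Hellinger distance is at most their divergence, which is at most $h/\eta$. Cauchy–Schwarz therefore gives $\mathbb ER^2\le C\sqrt{h/\eta}$.

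Since $\mathbb ER^2$ is the increase in error caused by removing $\Theta$, Step 1 gives, at rate $\alpha$,
$$\limsup\operatorname{mmse}(S_{11}\mid Y,\Omega)\le1-q(\alpha-\eta,0,h)^2+C\sqrt{h/\eta}.$$
Let $h\downarrow0$ and then $\eta\downarrow0$. Both hypotheses of Lemma 1 now hold. Substituting $q=\sqrt{1-D}$ in (2) gives the threshold. ∎

### D. Proof of Lemma 2

*Regularity.* The following estimate is in the spirit of [27]. Write (3) as $z=K(g)$, and put
$$a=\gamma/\kappa,\qquad\zeta=\sqrt a\,g,\qquad p=|\zeta|^2,\qquad\Delta=|1-\zeta^2|^2=(1+p)^2-4(\operatorname{Re}\zeta)^2.$$
For $\operatorname{Im}z>0$, the imaginary part of (3) gives
$$|g|^2\big(1+\gamma(1+p)/\Delta\big)\le1.\tag{9}$$
In particular $|g|\le1$. Since $K'(g)=1-g^{-2}+\gamma(1+\zeta^2)/(1-\zeta^2)^2$,
$$|K'(g)|\ge|g^2K'(g)|\ge|1-g^2|-(1-|g|^2)\ge2(\operatorname{Im}g)^2.$$
Thus $(\operatorname{Im}g)^3$ is Lipschitz in $z$, uniformly in $\gamma$. The density $\rho=-\operatorname{Im}g/\pi$ therefore exists and is jointly continuous in $(a,x)$. On the open set $\{\rho>0\}$, the boundary value of $g$ is smooth by the implicit function theorem, and (9) holds with equality.

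*Part (a).* Let $\varphi$ be an odd polynomial. Gaussian integration by parts gives
$$m^{-3/2}\,\mathbb E\operatorname{tr}\big(W^t\varphi(G/\sqrt m)\big)\to\iint\frac{\varphi(x)-\varphi(y)}{x-y}\,d\mu_\gamma\,d\mu_\gamma=2\int\varphi\operatorname{Re}g\,d\mu_\gamma.$$
The variances of such normalized traces tend to zero by the Poincaré inequality. With $f(x)=(x-2\operatorname{Re}g(x))/\sqrt\gamma$, we get
$$m^{-3/2}\operatorname{tr}\big(S^t\varphi(G/\sqrt m)\big)\to\int f\varphi\,d\mu_\gamma\quad\text{in }L^2.\tag{10}$$
The same then holds with $S$ replaced by $\mathbb E[S\mid G]$.

This posterior mean is the gradient of a convex function of $G$ that is invariant under left and right orthogonal transformations. Such a gradient has the same singular vectors as $G$, with singular values in the same order [28]. List the singular values of $\mathbb E[S\mid G]/\sqrt m$ as a nondecreasing step function $F_m$ on $[0,1]$. It is bounded by $\mathbb E[\|S\|_{op}\mid G]/\sqrt m$, which is at most a constant plus a term tending to zero in $L^2$.

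Let $Q$ be the quantile function of $|x|$ under $\mu_\gamma$. From any subsequence, extract one along which these convergences hold almost surely for all odd monomials $\varphi$. By Helly's theorem, $F_m$ is then relatively compact in $L^2[0,1]$. By (10), each limit point $F$ satisfies
$$\int_0^1F\,\varphi(Q)=\int_0^1f(Q)\,\varphi(Q).$$
Since $\mu_\gamma$ has compact support and no atoms, the functions $\varphi(Q)$ are dense. Hence $F=f(Q)$, and $F_m\to f(Q)$ in mean square.

It follows that the mmse tends to $1-\int f^2d\mu_\gamma$. The excess error of the polynomial estimator tends to $\int(f-\varphi)^2d\mu_\gamma$, which can be made arbitrarily small.

Finally, $\int x^2d\mu_\gamma=1+\gamma$ and $2\int x\operatorname{Re}g\,d\mu_\gamma=1$. The imaginary part of $\int g^3dx=0$ gives $\int(\operatorname{Re}g)^2d\mu_\gamma=\frac{\pi^2}3\int\rho^3$. These identities give $1-\int f^2d\mu_\gamma=d(\gamma)$.

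*Part (b).* Given $V$, the rows of $S$ are Gaussian with covariance $\Sigma=VV^t/r$. By Jensen's inequality, the mmse is at least
$$\frac1m\mathbb E\operatorname{tr}\Sigma(1+\gamma\Sigma)^{-1}\ge\frac{1}{1+\gamma\,\mathbb E\operatorname{tr}\Sigma^2/m},$$
and $\mathbb E\operatorname{tr}\Sigma^2/m\to1+1/\kappa$. For the second assertion, an additional observation at signal-to-noise ratio $t$ reduces an error $e$ to at most $e/(1+te)$.

*Part (c).* Differentiate (3) in $a$ at fixed $x$, on the set $\{\rho>0\}$. This gives
$$\partial_ag=-\partial_x\frac{\kappa}{2a(1-ag^2)}.$$
The imaginary part is a continuity equation,
$$\partial_a\rho+\partial_x(\rho v)=0,\qquad v=\kappa\operatorname{Re}g/\Delta.\tag{11}$$
We show that $\partial_xv\ge0$. By symmetry and continuity it suffices to take $x>0$.

Put $\theta=\Delta/(1+p)^2$. Equality in (9) and the real part of (3) give $p<a$ and
$$\theta=\frac{\kappa ap}{(1+p)(a-p)},\qquad x=\frac{2\operatorname{Re}\zeta\,(a+p^2)}{\sqrt a\,p(1+p)}.$$
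So $2\operatorname{Re}\zeta=(1+p)\sqrt{1-\theta}>0$, and
$$x=\frac{\sqrt{1-\theta}\,(a+p^2)}{\sqrt a\,p},\qquad v=\frac{\kappa\sqrt{1-\theta}}{2\sqrt a\,\theta(1+p)}.$$
As $\theta$ increases with $p$, the velocity $v$ decreases with $p$. Moreover,
$$p\,\frac{d}{dp}\log x^2=\frac{2(p^2-a)}{p^2+a}-\frac{\theta}{1-\theta}\cdot\frac{a+p^2}{(1+p)(a-p)}.$$
This is negative if $p^2\le a$. Suppose $p^2>a$. Since $(\operatorname{Re}\zeta)^2<p$, we have $\theta/(1-\theta)>(p-1)^2/(4p)$. Negativity then follows from
$$(p-1)^2(a+p^2)^2=\big[2p(a-p)+(p+1)(p^2-a)\big]^2\ge8p(p+1)(a-p)(p^2-a).$$
Thus $x$ also decreases with $p$, and $\partial_xv\ge0$.

For $\chi(\rho)=(\rho-\delta)_+^3$, equation (11) gives
$$\frac{d}{da}\int\chi(\rho)\,dx=-\int\big(\rho\chi'(\rho)-\chi(\rho)\big)\,\partial_xv\,dx\le0.$$
Letting $\delta\downarrow0$ shows that $\int\rho_\gamma^3$ is nonincreasing. Hence $\gamma d(\gamma)$ is nondecreasing.

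The upper bound is trivial for $\kappa=1$, so let $\kappa<1$. Since $S$ has rank $r$, we have $\mu_\gamma[-2,2]\ge1-\kappa$. For fixed nonreal $z$, the value $g(z)$ therefore stays away from zero as $\gamma\to\infty$. By (3), it converges to the root of $z=(1-\kappa)/g+g$ in the opposite half-plane. By equicontinuity,
$$\rho_\gamma(x)\to\frac{1}{2\pi}\sqrt{(4(1-\kappa)-x^2)_+}.$$
Fatou's lemma gives $\lim_{\gamma\to\infty}\gamma d(\gamma)\le1-(1-\kappa)^2$. ∎

### E. Proof of Theorems 2 & 3

Here $m/r$ is bounded, so the error in Lemma 3(b) always tends to zero. Put
$$\hat e(\gamma)=\big(1/d(\gamma)-\gamma\big)^{-1}.$$
By Lemma 2, this function is continuous and nonincreasing, with values in $(0,1]$.

The next lemma says that the dependent noise $\Xi$ can be removed as effectively as independent Gaussian noise.

*Lemma 4:* Let $\Xi$ be a combination of closed strips with $\|\operatorname{red}\Xi\|^2\to1/\gamma$. Put $X=S+\Xi$, and let $\Lambda_k=X*X^t*X*\cdots$, with $k$ factors. For every $\delta>0$:

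(a) some combination of $\Lambda_1,\Lambda_3,\dots$ estimates $S_{ij}$ with limiting error at most $d(\gamma)+\delta$;

(b) some combination of $\Lambda_3,\Lambda_5,\dots$ does so with limiting error at most $\hat e(\gamma)+\delta$.

*Proof:* Expand $\Lambda_k$ into words in $S$ and $\Xi$. A junction is free exactly when it lies between two copies of $S$. So $\operatorname{red}\Lambda_k$ is a combination of concatenations of blocks, each being $U$, $V$, $\operatorname{red}\Xi$ or a reversal of one of these. The coefficients depend only on $m/r$.

Closed strips have no cut vertices, so the cut vertices of such a concatenation are exactly its junctions. Two concatenations are therefore orthogonal unless their sequences of blocks agree. When they agree, the inner product is a power of $\|\operatorname{red}\Xi\|^2$. By Lemma 3, the limiting error of any combination of the $\Lambda_k$ depends on $\Xi$ only through $\gamma$. We may thus assume that $X=S+W/\sqrt\gamma$.

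For (a), Lemma 2(a) reduces the task to expressing odd spectral polynomials through the $\Lambda_k$. Let $M$ be the symmetric $2m\times2m$ matrix with off-diagonal blocks $X/\sqrt m$ and $X^t/\sqrt m$. Fix a column $y$, and let $\psi_0$ be $\sqrt m$ times its coordinate vector. For $k\ge1$, put
$$\psi_k(x)=m^{-(k-1)/2}\sum\prod X,$$
where the sum is over self-avoiding paths of length $k$ from $x$ to $y$, and the product is over their edges. For odd $k$ this is $\operatorname{val}\Lambda_k$. In the norm $(m^{-1}\sum_x\mathbb E\psi(x)^2)^{1/2}$, we claim that
$$M\psi_k=\psi_{k+1}+\sum_{\substack{2\le l\le k+1\\ l\text{ even}}}c_l\,\psi_{k+1-l}+o(1),\tag{12}$$
where $c_2=1+1/\gamma$ and $c_l=\kappa^{1-l/2}$ for $l\ge4$.

In $(M\psi_k)(x)$, the paths that avoid $x$ give $\psi_{k+1}(x)$. Every other term consists of a cycle of length $l$ through $x$, followed by an otherwise disjoint path from $x$ to $y$. Relative to the weights in $\operatorname{val}$, it carries an extra factor $m^{-1/2}$. When $x=y$, the norm supplies this factor instead.

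Expand as in Lemma 3(b). Each merger costs a factor of order $m^{-1/2}$, and each isolated vertex or class gains a factor of order $m^{1/2}$. Isolated outer vertices lying between factor vertices still form a forest of links, because the only cycle passes through the root $x$. They are therefore no more numerous than the mergers. The extra factor can be recovered in only two ways.

- A factor class becomes isolated. Odd Gaussian moments vanish, so its copies of $S$ must form a subgraph with all degrees even. This subgraph is the whole cycle, which contributes $\kappa^{1-l/2}$.
- The cycle has length two and both steps use $W$. The constant part of $W^2/\gamma$ then isolates a vertex and contributes $1/\gamma$.

In either case the remaining path reduces as in Lemma 3(b). This proves (12).

The errors in (12) are Gaussian polynomials of bounded degree, so they also tend to zero in $L^4$. Since $\|M\|_{op}$ has bounded moments, we may multiply by $M$ and iterate. For odd $k$, the vector $M^k\psi_0$ is thus asymptotically a fixed combination of $\psi_1,\psi_3,\dots,\psi_k$. This proves (a).

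For (b), write an estimator from (a) as $cX+T'$, where $T'$ involves only $k\ge3$. Then $T'_{ij}$ is independent of $W_{ij}$. Since $d(\gamma)<1/\gamma$, we have $c\ne1$ when $\delta$ is small. Let $e$ be the limiting error of $T'/(1-c)$. Then
$$d(\gamma)+\delta\ge(1-c)^2e+\frac{c^2}{\gamma}\ge\frac{e}{1+\gamma e}.$$
As $\delta$ is arbitrary, (b) follows. ∎

*Step 1: The fixed point.* For $\gamma\in[b,b+s]$, write $u=\gamma-b$ and define
$$a_b(\gamma)=u\,d(\gamma)+\sigma^2u\,(1-u\,d(\gamma)).$$
The first term equals $(1-b/\gamma)\gamma d(\gamma)$, which is nondecreasing by Lemma 2(c). The second equals
$$\sigma^2\Big[\frac1u+\frac{1}{b+1/\hat e(\gamma)}\Big]^{-1},$$
which is strictly increasing. Also $a_b(b)=0$ and $a_b(b+s)=1$.

So $a_b(\gamma)=\alpha$ has a unique solution $\gamma^*(\alpha,b)$, continuous in both variables and increasing in $\alpha$. It also increases with $b$. Indeed, at fixed $\gamma$ the derivative of $a_b$ in $u$ is $d(1-\sigma^2u)+\sigma^2(1-ud)>0$. For $b=0$ the equation is (4).

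*Step 2: Estimators.* Assume $\alpha+b>0$, the other case being trivial. Call $e$ *attainable* if it is the limiting error of a combination $T$ obtained from $T=0$ by finitely many rounds of (6) and Lemma 4(b). Such a $T$ has no closed strips.

For attainable $e$, equation (7) gives $\|\operatorname{red}\Xi\|^2\to1/\Gamma(e)$, where
$$\frac{\Gamma(e)}{1+\Gamma(e)\,e}=\mathbb E\frac{\lambda}{1+\lambda e}.\tag{13}$$
With $u=\Gamma(e)-b\in[0,s]$ and $e'=e/(1+be)$, this is equivalent to
$$\alpha=\frac{u(\sigma^2+e')}{1+ue'}.\tag{14}$$

Let $e_0$ be the infimum of the attainable values, and put $\gamma_0=\Gamma(e_0)$. Lemma 4(b) and continuity give $e_0\le\hat e(\gamma_0)$. For fixed $u=\gamma_0-b$, the right side of (14) is nondecreasing in $e'$, because $\sigma^2u\le1$. At $e=\hat e(\gamma_0)$ it equals $a_b(\gamma_0)$. Hence $\alpha\le a_b(\gamma_0)$, so
$$\gamma_0\ge\gamma^*,\qquad e_0\le\hat e(\gamma^*).\tag{15}$$
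A final application of Lemma 4(a) gives estimators with limiting error at most $d(\gamma^*)+\delta$, for every $\delta>0$.

*Step 3: Mutual information.* Consider the continuously differentiable function
$$\Phi(\gamma,e;\alpha,b)=\int_0^\gamma d(t)\,dt-\log(1+\gamma e)+(1-\alpha)\log(1+be)+\alpha\log\big(1+(b+s)e\big).$$
Let $\Psi(\alpha,b)$ be its value at $\gamma=\gamma^*$ and $e=e^*:=\hat e(\gamma^*)$. At this point $\partial_\gamma\Phi=0$ by the definition of $\hat e$. Also $\partial_e\Phi=0$, since (14), and hence (13), holds there.

Both $\gamma^*$ and $e^*$ are continuous and monotone in each parameter. The chain rule for continuous functions of bounded variation gives
$$\partial_\alpha\Psi=\log\Big(1+\frac{se^*}{1+be^*}\Big),\qquad\partial_b\Psi=\mathbb E\frac{e^*}{1+\lambda e^*}=d(\gamma^*).$$
By (1) and (15), $\limsup\partial_\alpha J_m\le\partial_\alpha\Psi$.

The endpoints $\alpha=0$ and $\alpha=1$ are denoising problems. Lemma 2(a) and the I-MMSE relation give
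$$J_m(0,b)\to\int_0^bd(t)\,dt=\Psi(0,b),\qquad J_m(1,b)\to\int_0^{b+s}d(t)\,dt=\Psi(1,b).$$
Integrating the derivative bound over $[0,\alpha]$ gives $\limsup J_m\le\Psi$. Integrating it over $[\alpha,1]$ gives $\liminf J_m\ge\Psi$. Lemma 1 now applies with $D(\alpha)=d(\gamma^*(\alpha,0))$. This function is continuous and strictly decreasing, and Theorem 2 follows.

*Step 4: Theorem 3.* For $b=0$ we have $w=\Omega/\alpha$. The estimators of Step 2 are then sums over a bounded number of indices, with edge factors $\Omega_{ij}Y_{ij}/\alpha$ and $1-\Omega_{ij}/\alpha$. This gives part (a) and the operation count.

Lemma 3 uses only independence and the stated moment bounds. The operations $\operatorname{red}$ and $\langle\cdot,\cdot\rangle$ use only second moments. The limiting error of each of these estimators is therefore the same for all the laws allowed in the theorem.

For part (b), choose $\gamma$ with $d(\gamma)\le\delta/2$. By Lemma 2(c), $\gamma d(\gamma)<\alpha$. For a sufficiently small $\sigma>0$, the solution of (4) is therefore at least $\gamma$. Part (a) gives an estimator with limiting error at most $\delta$ at that noise level. This estimator is affine in each sample, so its value on noiseless data is its average over the noise. By Jensen's inequality, its error on noiseless data is no larger. ∎
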